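# Influence Function Estimation Without Storing the Hessian Needs √κ Times More Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence functions rank training samples through an inverse Hessian–vector product. At scale the $d\times d$ Hessian cannot be kept, so practical estimators use diagonal, factored, sketched or forward-only substitutes. We determine the price of this saving for estimators that read a stream of independent samples. An estimator that stores the Hessian needs $O(d)$ samples, whatever its condition number $\kappa$. We prove that every estimator with at most $d^2/\mathrm{poly}(\kappa\log d)$ bits of memory needs $\Omega(d\sqrt\kappa)$ samples before its scores have constant correlation with the true ones. The bound holds for Gaussian gradients and allows arbitrary computation on each sample, including backpropagation. A forward-only method that keeps three vectors matches it up to a factor $\log\kappa$. The same argument gives a tight $\Omega(d\sqrt\kappa\log(1/\varepsilon))$ bound for Gaussian linear regression with small noise. In this memory and noise regime, that establishes the polynomial dependence on $\kappa$ conjectured by Sharan, Sidford and Valiant.

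## 1 Introduction

Influence functions (IFs) are a standard tool for deciding which samples a model should be trained on (Hampel, 1974; Koh and Liang, 2017). Let $b$ be the gradient of a proxy loss at the checkpoint $\theta_0$, and let $H$ be the Hessian of the training loss. A candidate with gradient $x$ receives the score

$$\mathcal I(x)=-x^\top H^{-1}b. \tag{1}$$

The main obstacle to computing (1) is memory. He et al. (2026) ask how IFs can be estimated with little memory while remaining useful for data selection. Their method, ZOIF, uses forward passes and a few parameter-sized vectors. It turns reference samples into one shared direction that approximates $H^{-1}b$, and scores every candidate along that direction. Their error bounds depend on the residual of this inverse Hessian–vector product (IHVP), or on the mismatch of a substitute curvature operator. How small these terms can be made within the memory budget is left open.

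This leads to the question studied here: *How much data does influence estimation need when the Hessian does not fit in memory, and can any compressed representation of curvature reduce that amount?*

We answer it with a lower bound against all memory-bounded estimators. The proof has three stages. First, it locates the few directions about which a single memory state is informative. Second, it shows that a whole run reveals little beyond a small set of matrix–vector products. Third, it shows that these products advance along a Krylov sequence by only $O(1)$ steps per $d$ samples.

Our contributions are the following.

- With $N$ samples and $d^2/\mathrm{poly}(\kappa\log d)$ bits, every scoring rule has expected squared correlation $O\big((N/d+\log\kappa)/\sqrt\kappa\big)$ with (1) on a hard family of Hessians.
- The threshold $N\approx d\sqrt\kappa$ is attained, up to $\log\kappa$, with nearly linear memory and no backpropagation. Intermediate amounts of memory therefore give essentially no worst-case benefit.
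- For Gaussian linear regression with small noise, accelerated stochastic gradient descent (SGD) has optimal sample complexity, up to a constant, among all algorithms with comparably limited memory.

## 2 Related Work

Two lines of work are relevant: estimators that save memory, and lower bounds for memory-bounded learning.

### 2.1 Memory-Saving Approximations of IFs

Existing methods use stochastic iteration (Agarwal et al., 2017), Kronecker factors (Grosse et al., 2023), closed-form blockwise inverses (Kwon et al., 2024), random projection (Park et al., 2023) or zeroth-order optimization (He et al., 2026). Hu et al. (2026) characterize the projection size needed to preserve influence. Their lower bounds concern projection-based estimators, whereas ours places no restriction on the form of the estimator. Our upper bound adapts the accelerated SGD of Jain et al. (2018), and we claim no novelty for that method.

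### 2.2 Memory–Sample Lower Bounds

Raz (2019) proved a memory–sample tradeoff for parity learning. Dagan et al. (2019) proved quadratic space bounds for linear prediction on a given finite stream. For regression with independent isotropic Gaussian samples, Sharan et al. (2019) showed that subquadratic memory forces $\Omega(d\log\log(1/\varepsilon))$ samples. OpenAI (2026) obtained $\Omega(d\log(1/\varepsilon))$, even without noise. Sharan et al. also conjectured that ill-conditioned Gaussian designs force a penalty polynomial in $\kappa$. To our knowledge, no such penalty was previously proved. The $\sqrt\kappa$ barrier is known for matrix–vector queries (Braverman et al., 2020; Dereziński et al., 2026), but a streaming algorithm is not confined to such queries.

Our proof borrows several ideas. Bounding Fisher information by message length follows Barnes et al. (2020). Revealing the directions that a message depends on resembles the density-restoring step of Göös et al. (2017). The induction over epochs resembles pointer chasing (Nisan and Wigderson, 1993). Integration by parts on the orthogonal group is the Schwinger–Dyson method (Collins et al., 2009). The main new ingredients are Lemmas 2 and 3.

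## 3 Background and Problem Setup

### 3.1 Influence Scores from a Gradient Stream

Fix $d\ge3$ and a known unit vector $b$.

**Assumption 1.** The reference gradients $x_1,\dots,x_N$ and the candidate gradient $x$ are independent draws from $\mathcal N(0,H)$.

**Assumption 2.** $\mu I\preceq H\preceq LI$ for known $\mu,L>0$, with $\kappa=L/\mu\ge2$.

This describes an exact classical IF. The loss $\ell(\theta,x)=\frac12(1+x^\top\theta)^2$ has gradient $x$ at $\theta_0=0$. Its expectation is minimized at $\theta_0$ and has Hessian $H$. Seeing $x$ reveals the entire per-sample loss.

### 3.2 Memory-Bounded Estimators

**Definition 1.** An *$S$-bit algorithm* keeps a state in $\{0,1\}^S$ and updates it once per sample, by an arbitrary measurable function of the state and the sample. The functions may depend on the time step, the known parameters and an unlimited random seed. An *$S$-bit estimator* is such an algorithm whose final state and seed determine a scoring function $w:\mathbb R^d\to\mathbb R$.

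Only memory carried between samples is charged, and $w$ need not be linear. We write $\mathrm{Corr}(w,\mathcal I)$ for the correlation over the candidate $x$, with $H$ and $w$ fixed. It is set to zero if $w$ has zero or infinite variance.

## 4 Methodology

### 4.1 Reduction to a Hidden Rotation

Let $U$ be a Haar-distributed orthogonal matrix and $k\ge2$ an integer. Consider a stream of pairs

$$(g,y),\qquad y=Ug+\xi/k,\qquad g,\xi\sim\mathcal N(0,I_d)\ \text{independent}. \tag{2}$$

Given $U$, the vector $x=g-y$ is Gaussian with covariance

$$H=(I-U)(I-U)^\top+k^{-2}I, \tag{3}$$

whose condition number is at most $1+4k^2$. The direction $H^{-1}b$ is spread over the nearly orthogonal vectors $U^jb$ with $|j|$ up to order $k$. It therefore suffices to bound how fast an algorithm that sees the pairs (2) can follow the sequence $b,Ub,U^2b,\dots$.

### 4.2 From Memory States to Matrix–Vector Products

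#### Step 1: Localizing One Memory State

We cut the stream into blocks of $n\ll d$ pairs and record the state after each block. A state can be very informative about $Uq$ for only a few directions $q$ in the span of the block's inputs. We append the names of those directions to the record. The names leak further information, so the process must be repeated. Each name costs only $O(n)$ bits, which makes the leak shrink geometrically.

#### Step 2: Lifting the Stream to Queries

Weak information from many blocks can still accumulate in a common output direction. We find these directions by rerunning every block's update on one small set of independent probe blocks. We then reveal $U$ on all the directions found. On the remaining space, the gradient of the log-likelihood has small operator norm.

#### Step 3: Bounding the Progress per Epoch

An epoch consists of a small constant times $d$ pairs. Step 2 implies that a vector which leaves the revealed subspace becomes unpredictable. An epoch can keep it predictable for $\ell$ more steps only with weight $2^{-\ell}$. The resulting recursion is an average, so its errors add across epochs instead of multiplying. This is what permits $k$ to be polynomial in $d$.

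### 4.3 Theoretical Properties

Throughout, $c$ and $C$ denote positive absolute constants. The proofs are in the appendices.

#### 4.3.1 Sample Complexity of Influence Estimation

**Theorem 1.** *Suppose $1\le S\le d^2/(\kappa\ln d)^C$. There is a distribution over matrices $H$ satisfying Assumption 2 such that, under Assumption 1, every $S$-bit estimator obeys*

$$\mathbb E\,\mathrm{Corr}(w,\mathcal I)^2\le C\,\frac{N/d+\ln\kappa}{\sqrt\kappa}.$$

**Theorem 2.** *Under Assumptions 1 and 2, for $0<\varepsilon\le1/2$, one can achieve $\mathrm{Corr}(w,\mathcal I)^2\ge1-\varepsilon$ with probability at least $0.9$ using either*

*(a) $O(d/\varepsilon)$ samples and $O(d^2\log(d\kappa/\varepsilon))$ bits, or*

*(b) $O(d\sqrt\kappa\,\varepsilon^{-1}\log(\kappa/\varepsilon))$ samples, $O(d\log(d\kappa/\varepsilon))$ bits and forward passes only.*

Thus, for large $\kappa$, constant correlation costs a factor $\Omega(\sqrt\kappa)$ more data under the memory limit. The gap can be polynomial in the dimension: for fixed $\delta\in(0,1)$, memory $d^{2-\delta}$ forces $d^{1+\Omega(\delta)}$ samples.

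#### 4.3.2 Sample Complexity of Linear Regression

**Theorem 3.** *Let $\kappa\ge C$, $0<\varepsilon\le1/64$, $0<\nu\le\varepsilon/\kappa$ and $1\le S\le d^2(\nu/\ln d)^C$. There is a distribution over regression problems with*

- *features $x\sim\mathcal N(0,H)$, where $(5/\kappa)I\preceq H\preceq5I$, and*
- *labels $\langle\theta^\ast,x\rangle$ plus independent Gaussian noise of standard deviation at most $\nu$, where $|\theta^\ast|\ge1/3$,*

*on which every $S$-bit algorithm that achieves $|\hat\theta-\theta^\ast|\le\varepsilon|\theta^\ast|$ with probability at least $1/2$ needs*

$$N\ge c\,d\sqrt\kappa\,\ln(1/\varepsilon).$$

Accelerated SGD matches this bound up to a constant (Appendix B). Ordinary least squares needs only $O(d)$ samples.

#### 4.3.3 Speed of Following a Hidden Rotation

Both lower bounds come from the next statement.

**Theorem 4.** *Let $k\ge2$ and $1\le S\le d^2/(k\ln d)^C$. An $S$-bit algorithm reads $N$ pairs (2). Let $u$ be any unit vector computed from its final state and $k^2$ additional independent noiseless pairs $(g,Ug)$. With $s=\lceil CN/d\rceil$,*

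$$\mathbb E\langle u,U^jb\rangle^2\le3^s(2/3)^j+k^{-6}\qquad(1\le j\le k).$$

## 5 Consequences for Data Selection

The table gives the worst-case number of samples needed for constant correlation when $\kappa$ is large.

| Memory in bits | Samples |
|---|---|
| $Cd^2\ln(d\kappa)$ | $O(d)$ |
| From $Cd\ln(d\kappa)$ to $d^2/(\kappa\ln d)^C$ | Between $c\,d\sqrt\kappa$ and $C\,d\sqrt\kappa\ln\kappa$ |

**Choice of curvature approximation.** The second row covers diagonal, blockwise, Kronecker-factored and sketched curvature, whenever the method fits that budget and reads its reference samples once. In the worst case, none of them improves on a three-vector method by more than $O(\log\kappa)$. Backpropagation can save computation, but it does not lower the sample threshold.

**Quality of the selected data.** Let $w$ be the indicator of a rule that accepts a fraction $\rho$ of the candidates. The mean influence of the accepted candidates is $\mathrm{Corr}(w,\mathcal I)\sqrt{(1-\rho)/\rho}$ standard deviations of $\mathcal I$. Suppose $\rho$ is bounded below, $\kappa\to\infty$ and $N=o(d\sqrt\kappa)$. Then Theorem 1 makes this advantage over random selection vanish.

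## 6 Conclusion

An influence estimator whose memory is well below the size of the Hessian needs $\sqrt\kappa$ times more independent samples, and a forward-only method nearly attains this limit.

The result has three limitations. It is a worst-case statement, so it does not exclude gains from special structure in real Hessians. It concerns estimators that cannot revisit samples they have not stored. Finally, the exponent $C$ is large and unoptimized, which restricts $\kappa$ and $1/\nu$ to small powers of $d$. In particular, we do not settle the conjecture of Sharan et al. for memory $cd^2$ or for exponentially small noise.

## A Theoretical Results and Proofs

### A.1 Notation for the Proofs

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_\ast$ for the operator, Frobenius and nuclear norms. A contraction has operator norm at most one. The projector onto $D$ is $P_D$, and $P_D^\perp=I-P_D$. For $D\subseteq D'$, we set $D'\ominus D=D'\cap D^\perp$. Entropy $\mathsf H$ is in nats. We condition on the seed, so the algorithm is deterministic.

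For a large absolute integer $C_1$, put

$$B=\lceil k\ln d\rceil^{C_1},\qquad n=\lfloor d/B^2\rfloor,\qquad R=\lceil2\log_2d\rceil+1.$$

If $C$ is large compared with $C_1$, the hypothesis of Theorem 4 gives $S\le d^2/B^6$ and $d\ge B^3$.

A quantity is *negligible*, written $\mathrm{negl}$, if it is at most $c_1(k\ln d)^{c_2}B^{-c_3}$ for positive absolute constants $c_i$ that do not depend on $C_1$. This class is closed under square roots and under multiplication by fixed powers of $k\ln d$. A random subspace is *small* if its expected dimension is $d\cdot\mathrm{negl}$.

We use three standard facts.

**(F1)** If $\zeta\sim\mathcal N(0,\sigma^2I)$ is independent of a σ-field $\mathcal C$ and $M$ is discrete, then

$$\mathbb E\,\big|\mathbb E[\zeta\mid M,\mathcal C]\big|^2\le2\sigma^2\,\mathsf H(M).$$

Indeed, a law with mean $a$ has relative entropy at least $|a|^2/(2\sigma^2)$ from $\mathcal N(0,\sigma^2I)$, and $I(\zeta;M\mid\mathcal C)\le\mathsf H(M)$.

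**(F2)** Let $0\preceq A_t\preceq\Lambda I_d$ be a finite adapted sequence with conditional means $\bar A_t$. The matrix Chernoff supermartingale (Tropp, 2011, 2012) gives, for every real $\lambda$,

$$\mathbb E\operatorname{tr}\exp\Big(\Lambda^{-1}\sum_t\big(\lambda A_t-(e^\lambda-1)\bar A_t\big)\Big)\le d.$$

Taking $\lambda=\pm1$ yields random variables $\chi,\chi'\ge0$, each with mean at most $\Lambda\ln(d+1)$, such that

$$\sum A_t\preceq2\sum\bar A_t+\chi I,\qquad\sum\bar A_t\preceq2\sum A_t+2\chi'I.$$

**(F3)** There is $c_0\in(0,1/8]$ with the following property. Let $A$ be a contraction on $\mathbb R^m$, $m\ge3$, with $|\operatorname{tr}A|\le m/8$. Let $E$ be a uniformly random subspace of dimension at most $2c_0m$. Then $\|P_EAP_E\|\le1/2$ except with probability $2e^{-cm}$.

To see this, take $O$ Haar in $SO(m)$ and unit vectors $q,q'$. The function $\langle Oq,AOq'\rangle$ is 2-Lipschitz in $O$, and its mean has modulus at most $1/8$. By concentration (Meckes, 2019, Theorem 5.17), it exceeds $1/4$ with exponentially small probability. A union bound over two $1/4$-nets, each of size at most $9^{\dim E}$, gives the claim.

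A *block* consists of $n$ consecutive pairs. An *epoch* consists of $n_0$ consecutive pairs, where $n_0\in[c_0d/2,c_0d]$ is a multiple of $n$.

**Lemma 1 (Powers of a Haar matrix).** *For a fixed contraction $A$, fixed vectors $q,q'$ of norm at most one, and $1\le i\le d/2$,*

$$\mathbb E|\langle q',(AU)^iq\rangle|\le\sqrt{2i^3/d}.$$

*Hence $\mathbb E|\operatorname{tr}((AU)^iP)|\le\sqrt{2i^3d}$ for every fixed contraction $P$.*

*Proof.* Let $q_r=(AU)^rq$ and $E_r=\operatorname{span}(q_0,\dots,q_{r-1})$. For $r<i$, condition on $Uq_0,\dots,Uq_{r-1}$. Then $q_r$ is known, and $UP_{E_r}^\perp q_r$ is uniform on a sphere of radius at most one in a space of dimension at least $d/2$. So every known projector $Q$ of rank at most $i$ satisfies

$$\mathbb E|Qq_{r+1}|\le\mathbb E|P_{E_r}q_r|+\sqrt{2i/d}.$$

Iterate with $Q=P_{E_{r+1}}$, and in the last step project onto $q'$. Summing over a basis gives the trace bound. ∎

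Let $\mathcal O$ be the event that $|\langle b,U^ib\rangle|\le k^{-6}$ for all $1\le i\le2k$. By Lemma 1 and Markov's inequality, $\Pr[\mathcal O]\ge1-k^{-6}$. On $\mathcal O$, the Gram matrix of any $2k+1$ consecutive vectors $U^ib$ is within $1/16$ of the identity in operator norm.

### A.2 Proof of Theorem 4

We may assume $s\le k$, since otherwise the bound exceeds one. For $C\ge2/c_0$, the stream fits in $s$ epochs. We pad it with pairs that the algorithm ignores.

#### A.2.1 Step 1: Localization

**Lemma 2.** *Let $\Phi:\mathbb R^{d\times n}\to\{0,1\}^S$ be measurable. There is a Markov kernel from $X\in\mathbb R^{d\times n}$ to a finite set of messages $M$ with the following properties.*

1. *$M$ determines a subspace $V\subseteq\mathbb R^n$, and a state distributed as $\Phi(X+\Omega)$, where $\Omega$ is a standard Gaussian matrix.*
2. *Each possible message has a positive probability that is smooth in $X$.*
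3. *The score $\Xi=\nabla_X\ln\Pr_X[M]$ decomposes as $\Xi P_V^\perp=Z+Z'$, where for every $X$*

$$\|Z\|^2\le96R^3n,\qquad\mathbb E\|Z\|_F^2\le4R(S+R),$$

$$\mathbb E\|Z'\|_F^2\le12R,\qquad\mathbb E\dim V\le\frac{S+R}{3n}.$$

*Proof.* Split the noise into independent matrices $\omega_1,\dots,\omega_R$ with $\mathcal N(0,1/R)$ entries. Set $Y_R=X$, $Y_{r-1}=Y_r+\omega_r$ and $\omega_0=0$.

Let $M_0=\Phi(Y_0)$. We will define $M_r$, for $1\le r<R$, as a function of $(M_{<r},Y_r)$. The message is $M=M_{<R}$. For $1\le r\le R$, put

$$\Xi_r=R\,\mathbb E[\omega_r\mid M_{<r},Y_r],\qquad\Delta_r=R\,\mathbb E[\omega_r-\omega_{r-1}\mid M_{<r},Y_r].$$

By the Markov property, these functions of $(M_{<r},Y_r)$ do not depend on $X$. The Markov and tower properties also give

$$\Xi_r=\Delta_r+\mathbb E[\Xi_{r-1}\mid M_{<r},Y_r],\qquad\Xi_0=0. \tag{4}$$

The probability of a message is a Gaussian convolution in $X$. This proves property 2, and differentiating it gives $\Xi=\Xi_R$.

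*Naming directions.* Fix a $1/2$-net of the unit sphere of $\mathbb R^n$ with at most $5^n$ points, and let $\vartheta^2=96Rn$. Start with $V_0=\{0\}$. To obtain $V_r$, begin with $V=V_{r-1}$. While $\|\Delta_rP_V^\perp\|>\vartheta$, add to $V$ the first net point $q$ with $|\Delta_rP_V^\perp q|\ge\vartheta/2$. Let $M_r$ be the list of added points.

Each addition lowers $\|\Delta_rP_V^\perp\|_F^2$ by at least $\vartheta^2/4$. The list therefore has length $l_r\le4\|\Delta_r\|_F^2/\vartheta^2$. Since $M_{<r}$ determines $V_{r-1}$, induction on (4) gives

$$\|\Xi_rP_{V_r}^\perp\|\le r\vartheta\qquad(r<R). \tag{5}$$

*Cost of the names.* Write $h_r=\mathsf H(M_r)$, so $h_0\le S$. The matrix $R(\omega_r-\omega_{r-1})$ has entry variance at most $2R$ and is independent of $\mathcal C=\sigma(Y_i:i\ne r-1)$. Moreover, $\mathcal C$ determines $Y_r$ and $M_{<r-1}$. By Jensen's inequality and (F1),

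$$\mathbb E\|\Delta_r\|_F^2\le4Rh_{r-1},\qquad\text{so}\qquad\mathbb E\,l_r\le\frac{h_{r-1}}{6n}.$$

Encode a list using one continuation bit per entry and one stop bit. This gives

$$h_r\le3n\,\mathbb E\,l_r+1\le h_{r-1}/2+1.$$

Hence $h_r\le2^{-r}S+2$. In particular, $h_{R-1}\le3$ and $\sum_{r<R}h_r\le2(S+R)$.

Now take

$$V=V_{R-1},\qquad Z=\mathbb E[\Xi_{R-1}P_V^\perp\mid M],\qquad Z'=\Delta_RP_V^\perp.$$

The bound on $\|Z\|$ follows from (5). By (F1), $\mathbb E\|\Xi_{R-1}\|_F^2\le2R\sum_rh_r$, which bounds $\mathbb E\|Z\|_F^2$. The other two bounds follow from the estimates on $\Delta_R$ and $l_r$. ∎

#### A.2.2 Step 2: Lifting

Let $G_t\in\mathbb R^{d\times n}$ hold the inputs $g$ of block $t$. Given the previous state and $G_t$, the next state is a function of $kUG_t+\Omega$. Apply Lemma 2 to this function with $X=kUG_t$. This produces a message $M^t$ and objects $V_t,\Xi^t,Z_t,Z'_t$, without changing the law of the run.

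For any $s\le k$, the *record* $\Pi_s$ consists of $(G_t,M^t)$ for the $T$ blocks of the first $s$ epochs. Note that $Tn\le kd$ and $T\le2kB^2$. The likelihood of the record is a smooth positive function $p_s(U)$ on $\mathbb R^{d\times d}$, with

$$\nabla\ln p_s(U)=k\sum_{t\le T}\Xi^tG_t^\top. \tag{6}$$

Let $a_t(G)$ be the value of $\mathbb E[ZZ^\top]$ when block $t$ is run from the recorded previous state with inputs $G$. It can be computed from the record, $G$ and $UG$.

Draw independent standard Gaussian *probes* $G^{(1)},\dots,G^{(B)}\in\mathbb R^{d\times n}$, and set

$$\hat A_s=\frac1B\sum_{i\le B}\sum_{t\le T}a_t(G^{(i)}).$$

Let $W_s$ be spanned by the eigenvectors of $\hat A_s$ with eigenvalue above $d/B$. The revealed subspace is

$$D_s=\sum_{i\le B}\operatorname{range}G^{(i)}+\sum_{t\le T}G_tV_t+U^\top W_s.$$

An *$s$-exposure* is a σ-field $\mathcal F$ generated by:

- the record $\Pi_s$;
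- auxiliary randomness independent of $(U,\Pi_s)$, including the probes;
- the answers to finitely many adaptive queries $q\mapsto Uq$ or $q\mapsto U^\top q$.

The queries must begin with $U$ on the probes, $U$ on every $G_tV_t$, and $U^\top$ on $W_s$. The *domain* $D\supseteq D_s$ is the span of the forward queries and the backward answers. The matrix $K=UP_D$ is $\mathcal F$-measurable. We write $\mathcal F_s$ for the minimal $s$-exposure and $K_s=UP_{D_s}$.

**Lemma 3.** *The subspaces $W_s$ and $D_s$ are small. Given any $s$-exposure, $U$ has density proportional to $p_s$ with respect to the uniform measure on the orthogonal matrices that agree with it on $D$. Furthermore,*

$$\mathbb E\,\big\|P_{UD}^\perp\,\nabla\ln p_s(U)\,P_D^\perp\big\|\le d\cdot\mathrm{negl}. \tag{7}$$

*Proof.* The probes span at most $d/B$ dimensions. By Lemma 2,

$$\sum_t\mathbb E\dim V_t\le\frac{4kRd}{B^2},\qquad\mathbb E\dim W_s\le\frac Bd\,\mathbb E\operatorname{tr}\hat A_s\le\frac{16kR^2d}{B^3}.$$

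This proves the first claim.

Given the record and the auxiliary randomness, $U$ has density proportional to $p_s$ with respect to Haar measure, and the query rule is deterministic. Under Haar measure, each adaptive query leaves $U$ uniform among the matrices consistent with the answers. This proves the second claim.

For (7), put $\bar A=\sum_t\mathbb E_G\,a_t(G)$ and $\Lambda=96R^3n$. We apply (F2) twice.

- Given $U$, the matrices $Z_tZ_t^\top\preceq\Lambda I$ are adapted, and their conditional means sum to $\bar A$.
- Given $U$ and the record, the $B$ matrices $\sum_ta_t(G^{(i)})\preceq T\Lambda I$ are independent with mean $\bar A$.

Together these give

$$\sum_tZ_tZ_t^\top\preceq4\hat A_s+\chi I,\qquad\mathbb E\chi\le\Lambda(1+4T/B)\ln(d+1)=d\cdot\mathrm{negl}.$$

By the definition of $W_s$, it follows that $\mathbb E\|P_{W_s}^\perp[Z_1\cdots Z_T]\|^2\le d\cdot\mathrm{negl}$. Also, $\mathbb E\|[Z'_1\cdots Z'_T]\|_F^2\le12RT\le d\cdot\mathrm{negl}$.

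Since $G_tV_t\subseteq D$, we have $\Xi^tG_t^\top P_D^\perp=(Z_t+Z'_t)G_t^\top P_D^\perp$. Since also $W_s\subseteq UD$, equation (6) bounds the norm in (7) by

$$k\,\big\|[G_1\cdots G_T]\big\|\,\Big(\big\|P_{W_s}^\perp[Z_1\cdots Z_T]\big\|+\big\|[Z'_1\cdots Z'_T]\big\|_F\Big).$$

The Gaussian matrix has expected squared norm $O(kd)$. Cauchy–Schwarz completes the proof. ∎

#### A.2.3 Step 3: Progress per Epoch

Call an exposure *tame* if its domain $D$ contains a subspace $\mathcal G$ such that $\mathcal G$ is determined by the auxiliary randomness, $\dim\mathcal G\le n_0$, and $D\ominus\mathcal G$ is small. For example, $\mathcal F_s$ is tame with $\mathcal G=\{0\}$.

**Lemma 4 (Unrevealed vectors are unpredictable).** *Let $\mathcal F$ be a tame $s$-exposure with domain $D$, and let the following be $\mathcal F$-measurable:*

- *a vector $e\in D^\perp$ with $|e|\le1$;*
- *a projector $Q$ with small range;*
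- *a contraction $A$ with $\mathbb E\|A-A_0\|_\ast\le d\cdot\mathrm{negl}$, where $A_0$ is a contraction determined by the auxiliary randomness.*

*Then $\mathbb E|Q(UA)^{\ell-1}Ue|^2$ is negligible for $1\le\ell\le k$.*

*Proof.* We may assume $|e|=1$. Condition on $\mathcal F$. Let $q_1,\dots,q_m$ be an orthonormal basis of $(D+\mathbb Re)^\perp$, and let $P$ project onto this space.

Put $J_a=q_ae^\top-eq_a^\top$, and let $\partial_a$ differentiate along the flow $U\mapsto U\exp(tJ_a)$. This flow preserves the uniform measure in Lemma 3. Hence, for smooth $F$,

$$\mathbb E[\partial_aF+F\,\partial_a\ln p_s\mid\mathcal F]=0.$$

Take $F=\langle Uq_a,f\rangle$, where

$$f=(A^\top U^\top)^{\ell-1}Q(UA)^{\ell-1}Ue.$$

The quantity to be bounded is $\langle Ue,f\rangle\in[0,1]$. Since $\partial_a(Uq_a)=-Ue$, summing over $a$ gives

$$m\,\mathbb E[\langle Ue,f\rangle\mid\mathcal F]=\mathbb E\Big[\sum_a\langle Uq_a,\partial_af\rangle+\sum_a\langle Uq_a,f\rangle\,\partial_a\ln p_s\ \Big|\ \mathcal F\Big]. \tag{8}$$

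*The second sum.* We have

$$\partial_a\ln p_s=(Uq_a)^\top(\nabla\ln p_s)\,e-(Ue)^\top(\nabla\ln p_s)\,q_a.$$

As $|f|\le1$, this sum is at most twice the norm in (7).

*The first sum.* By the product rule, $\partial_af$ is a sum of $2\ell-1$ terms $\pm L_1J_aL_2e$, where $L_1,L_2$ are contractions that do not depend on $a$. Up to sign, each contributes

$$\operatorname{tr}(PU^\top L_1)\,\langle e,L_2e\rangle-\langle PU^\top L_1e,L_2e\rangle,$$

which has modulus at most $|\operatorname{tr}(PU^\top L_1)|+1$.

If the differentiated factor lies to the right of $Q$, then $L_1$ contains $Q$, and the trace has modulus at most $\operatorname{rank}Q$.

Otherwise the trace equals $\operatorname{tr}((AU)^iP)$ for some $1\le i<\ell$. Replacing $A$ by $A_0$ and $P$ by $P_{\mathcal G}^\perp$ changes it by at most

$$k\|A-A_0\|_\ast+\dim(D\ominus\mathcal G)+1.$$

The pair $(A_0,\mathcal G)$ is independent of $U$. By Lemma 1, the new trace has unconditional expected modulus at most $\sqrt{2k^3d}$.

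The right side of (8) therefore has expectation at most $d\cdot\mathrm{negl}$. Finally, $m\ge d/2$ except with negligible probability, by Markov's inequality. ∎

With $K=UP_D$ and $e_i=P_D^\perp K^ib$, telescoping gives $U^jb-K^jb=\sum_{i<j}U^{j-i}e_i$. Lemma 4 with $A=I$ then shows that, for every tame exposure and every measurable projector $Q$ with small range,

$$\mathbb E|Q(U^jb-K^jb)|\le\mathrm{negl}\qquad(j\le k). \tag{9}$$

Define $F_s(j)=\mathbb E|K_s^jb|^2$ for $j\ge0$, and $F_s(j)=1$ for $j<0$.

**Lemma 5.** *For $0\le s<k$ and $0\le j<k$,*

$$F_{s+1}(j+1)\le\sum_{\ell\ge0}2^{-\ell-1}F_s(j-\ell)+\mathrm{negl}.$$

*Proof.* Write $D=D_s$ and $K=K_s$. Let $\mathcal G$ be the span of the inputs of epoch $s+1$. Put $E=(D+\mathcal G)\ominus D$ and $\Gamma=UP_E$. We extend $\mathcal F_s$ to three successive tame $s$-exposures.

1. $\mathcal F'$ adds the inputs and the noise of epoch $s+1$ to the auxiliary randomness. Its domain is $D$.
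2. $\mathcal F''$ also queries $U$ on $\mathcal G$. Its domain is $D''=D\oplus E$, and $K''=K+\Gamma$. It determines $\Pi_{s+1}$ and $W_{s+1}$.
3. $\mathcal F'''$ also queries $U^\top$ on $W_{s+1}$, so it determines $D_{s+1}$. Here $K'''=K''+P_WU$, where $W=(UD''+W_{s+1})\ominus UD''$ is small and $\mathcal F''$-measurable.

Below, $\approx$ means that the expected norm of the difference is negligible. All vectors involved have norm at most $k+1$, so $\approx$ also holds between their squared norms.

*Passing from the new state to the full epoch.* Let $Q=P_{D_{s+1}}$. Applying (9) to $\mathcal F_{s+1}$ and then to $\mathcal F'''$ gives

$$|K_{s+1}^{j+1}b|=|QK_{s+1}^jb|\approx|QU^jb|\approx|Q(K''')^jb|\le|(K''')^jb|.$$

*Removing the backward queries.* Since $P_WU=P_WUP_{D''}^\perp$, telescoping gives

$$|(K''')^jb-(K'')^jb|\le\sum_{i<j}|P_WUP_{D''}^\perp(K'')^ib|.$$

Lemma 4 for $\mathcal F''$ with $\ell=1$ shows that $(K''')^jb\approx(K'')^jb$.

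*Expanding the new inputs.* Let $e_i=P_D^\perp K^ib$ and $r_j=\sum_{\ell=1}^j\Gamma^\ell e_{j-\ell}$. Then

$$K''(K^jb+r_j)=K^{j+1}b+r_{j+1}+Kr_j.$$

Consequently, $|(K'')^jb-K^jb-r_j|\le\sum_{i<j}|P_Dr_i|$.

Each $P_Dr_i$ is a sum of terms $P_D(UP_E)^{\ell-1}U(P_Ee_{i-\ell})$. Apply Lemma 4 to $\mathcal F'$ with $A=P_E$ and $A_0=P_{\mathcal G}$. This is valid because $\|P_E-P_{\mathcal G}\|_\ast\le2\dim D$. It gives $(K'')^jb\approx K^jb+r_j$.

These two summands are orthogonal: $r_0=0$, and for $j\ge1$ they lie in $UD$ and $UE$. Combining the three steps,

$$F_{s+1}(j+1)\le F_s(j)+\mathbb E|r_j|^2+\mathrm{negl}. \tag{10}$$

*Bounding $r_j$.* Except with negligible probability, $\dim D\le d/2$ and

$$|\operatorname{tr}(P_D^\perp U)|\le|\operatorname{tr}U|+\dim D\le d/16.$$

In that case, given $U$ and $\mathcal F_s$, the subspace $E$ is uniform of dimension $n_0$ in $D^\perp$. So (F3) gives $\|P_EUP_E\|\le1/2$ except with negligible probability.

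On this event, $|\Gamma^\ell e|\le2^{1-\ell}|P_Ee|$ for every $e$. By Cauchy–Schwarz,

$$|r_j|^2\le\sum_{\ell=1}^j2^{-\ell}\cdot4|P_Ee_{j-\ell}|^2.$$

When $\dim D\le d/2$, the bound $n_0\le d/8$ gives $\mathbb E[\,4|P_Ee_i|^2\mid\mathcal F_s]\le|e_i|^2$. Also, $|e_i|^2=|K^ib|^2-|K^{i+1}b|^2$. Hence

$$\mathbb E|r_j|^2\le\sum_{\ell\ge1}2^{-\ell}\big(F_s(j-\ell)-F_s(j-\ell+1)\big)+\mathrm{negl}.$$

Substituting this into (10) and summing by parts proves the lemma. ∎

#### A.2.4 Completing the Proof

The space $D_0$ is spanned by the probes, so $F_0(j)\le1/B$ for $j\ge1$. Since $\sum_{\ell\ge0}2^{-\ell-1}(3/2)^\ell=2$, Lemma 5 and induction give

$$F_s(j)\le3^s(2/3)^j+(s+1)\,\mathrm{negl}\qquad(j\le k).$$

Take the $k^2$ additional pairs from among the probes. Then $u$ is $\mathcal F_s$-measurable, and (9) with $Q=uu^\top$ gives

$$\mathbb E\langle u,U^jb\rangle^2\le3^s(2/3)^j+\mathrm{negl}.$$

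Choosing $C_1$ large makes the last term at most $k^{-6}$. ∎

### A.3 Proof of Theorem 1

The bound is trivial for bounded $\kappa$. Otherwise take $k=\lfloor\sqrt{\kappa-1}/2\rfloor\ge2$ and the Hessian (3). Rescaling it to fit Assumption 2 does not change correlations. Any estimator can be run on the stream (2) by setting $x=g-y$.

*Linear part of the score.* Fix $U$ and $w$. If the variance of $w$ is zero or infinite, the correlation is zero. Otherwise, for the analysis, normalize $w$ to have variance one, and put $v=H^{-1}\mathbb E[x\,w(x)]$. Bessel's inequality gives $v^\top Hv\le1$. Thus

$$|(I-U)^\top v|\le1,\qquad|v|\le k,\qquad\mathrm{Corr}(w,\mathcal I)^2=\frac{\langle v,b\rangle^2}{b^\top H^{-1}b}.$$

Write $x=x'-\xi/k$ with $x'=(I-U)g$, and define

$$\phi(x')=-k\,\mathbb E_\xi[\xi\,w(x'-\xi/k)].$$

Since $\mathbb E[\xi\mid x]=-H^{-1}x/k$, we have $\mathbb E\phi(x')=v$. Bessel's inequality also gives $\mathbb E|\phi(x')|^2\le k^2$. The average $\hat v$ of $\phi$ over the $k^2$ additional pairs therefore satisfies $\mathbb E|\hat v-v|^2\le1$.

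The direction $u$ of $\hat v$ does not depend on the normalization of $w$, so Theorem 4 applies to it. If $\hat v$ is zero or undefined, choose $u$ arbitrarily.

*Numerator.* Let $j=3s+\lceil5\ln k\rceil$. We may assume $j\le k$, since otherwise the claimed bound is trivial. Theorem 4 gives $\mathbb E\langle u,U^jb\rangle^2\le2k^{-2}$. We have

$$\langle v,b\rangle=\langle v,U^jb\rangle+\Big\langle(I-U)^\top v,\ \sum_{i<j}U^ib\Big\rangle.$$

The component of $v$ orthogonal to $u$ has norm at most $|\hat v-v|$. So on $\mathcal O$,

$$|\langle v,b\rangle|\le k|\langle u,U^jb\rangle|+|\hat v-v|+\sqrt{2j}.$$

*Denominator.* Let $q=\sum_{|i|<k}(1-|i|/k)U^ib$. The vector $(I-U)^\top q$ is a combination of $2k$ consecutive vectors $U^ib$ with coefficients $\pm1/k$. On $\mathcal O$, we therefore have $\langle b,q\rangle\ge15/16$ and $q^\top Hq\le\frac{17}{16}\cdot\frac3k$. Hence

$$b^\top H^{-1}b\ge\frac{\langle b,q\rangle^2}{q^\top Hq}\ge\frac k4.$$

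Together these give

$$\mathbb E\,\mathrm{Corr}(w,\mathcal I)^2\le k^{-6}+\frac{12(2j+3)}k.$$

Since $j=O(N/d+\ln\kappa)$, the theorem follows. ∎

### A.4 Proof of Theorem 3

*The instance.* Let $a=3/\sqrt\kappa$, $r=1-a$ and $k=\lceil\nu^{-2}\rceil\ge\kappa^2/\varepsilon^2$. From a pair (2), form the feature $x=y-rg$ and the label $\langle b,y\rangle$. Given $U$, they are jointly Gaussian, and

$$H=(U-rI)(U-rI)^\top+k^{-2}I$$

has spectrum in $[a^2,5]$. So the label equals $\langle\theta^\ast,x\rangle$ plus independent Gaussian noise, where $\theta^\ast$ is the population least-squares solution.

The vector $\theta'=(I-rU)^{-1}b=\sum_{j\ge0}r^jU^jb$ has norm between $1/2$ and $1/a$. Its residual is $\langle b-\theta',\xi\rangle/k$, which has standard deviation at most $1/(ak)\le\nu$. This bounds the noise. It also gives

$$|\theta^\ast-\theta'|\le\frac1{a^2k}\le\frac\varepsilon9.$$

In particular $|\theta^\ast|\ge1/3$, and a successful output satisfies $|\hat\theta-\theta'|\le2\varepsilon|\theta'|$.

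*Success requires distant powers of $U$.* Put

$$J=\Big\lfloor\frac{\ln(1/(8\varepsilon))}{2a}\Big\rfloor,\qquad m=\Big\lfloor\frac1{2a}\Big\rfloor,\qquad q=\sum_{j=J}^{J+m-1}U^jb.$$

Then $J+m\le k$, and $r^j\ge4\varepsilon$ throughout this sum. For large $\kappa$, the terms of $\theta'$ beyond $j=k$ have total norm at most $e^{-ak}/a\le k^{-3}$. On $\mathcal O$, it follows that

$$|\theta'|^2\le1.2m,\qquad|q|^2\le1.1m,\qquad\langle\theta',q\rangle\ge m(4\varepsilon-2k^{-3}).$$

On $\mathcal O$, success therefore implies $\langle\hat\theta,q\rangle\ge\varepsilon m$ and $|\hat\theta|\le2\sqrt m$. For $u=\hat\theta/|\hat\theta|$, Cauchy–Schwarz gives

$$\sum_{j=J}^{J+m-1}\langle u,U^jb\rangle^2\ge\varepsilon^2/4.$$

This happens with probability at least $0.4$. Theorem 4 then yields

$$\varepsilon^2/10\le3^{s+1}(2/3)^J+k^{-5}.$$

Hence $s\ge J/3-O(\ln(1/\varepsilon))$. Since $J\ge\sqrt\kappa\ln(1/\varepsilon)/12-1$, the claim follows for large $\kappa$. ∎

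## B Matching Algorithms and Their Memory

Write $\|q\|_A^2=q^\top Aq$ and $v^\ast=H^{-1}b$. A linear score $w(x)=-x^\top v$ satisfies

$$1-\mathrm{Corr}(w,\mathcal I)^2\le\|v-v^\ast\|_H^2/\|v^\ast\|_H^2.$$

### B.1 Proof of Theorem 2(a)

With $N=Cd/\varepsilon$ samples, the sample covariance satisfies $\|H^{-1/2}\hat HH^{-1/2}-I\|\le\sqrt\varepsilon/4$ with probability at least $0.95$ (Vershynin, 2018, Theorem 4.6.1). Then $v=\hat H^{-1}b$ has relative error at most $\sqrt\varepsilon/2$ in the $H$-norm. Keeping $O(\log(d\kappa/\varepsilon))$ bits per entry of the running sum preserves the required accuracy. ∎

### B.2 Proof of Theorem 2(b)

For $0<\gamma\le1$, set $h=\gamma/(4L(d+2))$ and $\alpha=h\sqrt{\mu L}$. Start from $v=z=0$. On each sample $x$, compute

$$p=\frac{v+\alpha z}{1+\alpha},\qquad\hat g=xx^\top p-b,$$

$$v^+=p-h\hat g,\qquad z^+=(1-\alpha)z+\alpha p-\frac\alpha\mu\hat g.$$

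Every inner product $x^\top q$ equals $(\ell(q,x)-\ell(-q,x))/2$. So the method uses $O(d)$ forward passes per reference sample and two per candidate.

Let bars denote differences from $v^\ast$, and put $\Psi=|\bar v|^2+\mu\|\bar z\|_{H^{-1}}^2$. We have $\mathbb E\hat g=H\bar p$. For $\bar q=(1-\alpha)\bar z+\alpha\bar p$, convexity and the identity $\alpha(z-p)=p-v$ give

$$\mu\|\bar q\|_{H^{-1}}^2\le(1-\alpha)\mu\|\bar z\|_{H^{-1}}^2+\alpha|\bar p|^2,$$

$$2\alpha\langle\bar q,\bar p\rangle\ge(1+\alpha)|\bar p|^2-(1-\alpha)|\bar v|^2.$$

Expand both updates, using $|\hat g|^2\le L\|\hat g\|_{H^{-1}}^2$ and $\alpha^2/\mu=h^2L$. This yields

$$\mathbb E\Psi^+\le(1-\alpha)\Psi-2h\|\bar p\|_H^2+2h^2L\,\mathbb E\|\hat g\|_{H^{-1}}^2. \tag{11}$$

Gaussian fourth moments give $\mathbb E\|\hat g\|_{H^{-1}}^2\le2(d+2)(\|\bar p\|_H^2+\|v^\ast\|_H^2)$. Therefore

$$\mathbb E\Psi^+\le(1-\alpha)\Psi-h\|\bar p\|_H^2+h\gamma\|v^\ast\|_H^2.$$

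Take $N=\lceil\alpha^{-1}\ln(4\sqrt\kappa/\gamma)\rceil$. Output the average $\hat p$ of $p_0,\dots,p_{N-1}$ with weights $(1-\alpha)^{N-1-t}$. These weights sum to at least $1/(2\alpha)$, and $\Psi_0\le2\|v^\ast\|_H^2/\mu$. Telescoping and convexity give

$$\mathbb E\|\hat p-v^\ast\|_H^2\le\big(4\sqrt\kappa(1-\alpha)^N+\gamma\big)\|v^\ast\|_H^2\le2\gamma\|v^\ast\|_H^2.$$

Choose $\gamma=\varepsilon/60$ and apply Markov's inequality.

The state consists of $v$, $z$ and the running weighted sum. Rescale so that $L=1$. Unbiased rounding to a grid of width $\iota$ adds at most $d\iota^2$ to (11), and changes the running sum by at most $N\sqrt d\,\iota$. By Markov's inequality and a union bound, all iterates are polynomially bounded in $d\kappa/\varepsilon$ with probability $0.99$. An inverse-polynomial $\iota$ therefore suffices, which gives $O(\log(d\kappa/\varepsilon))$ bits per coordinate. ∎

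### B.3 Tightness of Theorem 3

Use the same iteration with $\gamma=1$, target $\theta^\ast$ and $\hat g=x(x^\top p-\text{label})$. Now $\mathbb E\|\hat g\|_{H^{-1}}^2\le(d+2)(\|\bar p\|_H^2+\nu^2)$, so (11) gives $\mathbb E\Psi^+\le(1-\alpha)\Psi+h\nu^2$. Thus

$$\mathbb E|v_N-\theta^\ast|^2\le2(1-\alpha)^N|\theta^\ast|^2+\nu^2/\sqrt{\mu L}.$$

In the setting of Theorem 3, the last term is at most $\varepsilon^2\kappa^{-3/2}$. Hence $N=O(d\sqrt\kappa\ln(1/\varepsilon))$ samples suffice.
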